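# THE PRICE OF OVERLAP: EXACT EQUILIBRIUM EFFICIENCY OF LOG-DETERMINANT SCORING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The MOSAIC mechanism pays each developer on a leaderboard for the log-determinant coverage its entry adds to the others. Its equilibria are known to be optimal on a shared orthogonal menu with small quality differences. For general features the known guarantee is one half of the optimum, the bound that submodularity alone provides. We determine the true constant. With one record per entry, equal qualities, and features and weights of size at most one, every pure equilibrium attains at least the fraction

$$\eta(\alpha)=\frac{\log\frac{1+\sqrt{1+4\alpha}}{2}}{\log(1+\alpha)}$$

of the optimum, where $\alpha$ is the scale of the score. The bound holds for every dimension, number of developers and background. It is tight for every $\alpha$, even on a shared menu of unit features at unit weights. At the standard scale $\alpha=1$ it is the binary logarithm of the golden ratio, $0.6942\ldots$. Unequal qualities obey the same formula at an adjusted scale, and at $\alpha=1$ we prove a guarantee of $0.690$ however large they are. For entries that bundle records across a prompt suite we prove $0.610$ at that scale, for all coarse correlated equilibria.

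## 1 INTRODUCTION

A leaderboard that pays for marginal coverage makes developers choose with one another in mind. Anonymous (2027) proposes such a rule, MOSAIC, in which coverage is a regularized log determinant of the entries' features, and proves two results about its equilibria. The first concerns a shared menu of orthogonal unit features whose qualities differ by less than an explicit threshold. There the pure equilibria are the allocations of the best modes without repetition, and all are optimal. The second allows arbitrary menus and guarantees half of the optimum, by the argument of Vetta (2002).

Features of real responses overlap, so an evaluator will usually have only the second result. That result uses nothing about the determinant except monotonicity and submodularity. How much can an equilibrium of this particular score lose?

Two developers already show a loss. Set $\alpha=1$. Developer 1 holds direction $e_1$ at weight $x$ and could move to $e_2$ at weight one. Developer 2 holds $e_2$ at weight $x$ and could move to $e_1$ at weight one. Staying pays $\log(1+x)$. Moving alone pays $\log(1+1/(1+x))$, because the other developer still covers the destination. Neither gains by moving when $x(1+x)=1$, that is, when $1+x$ is the golden ratio. The population then has coverage $2\log(1+x)$, although $2\log 2$ is available.

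We prove that no larger population and no pattern of overlap does worse. The obstacle is that the scatter matrices of the equilibrium and of the optimum need not commute, so the two cannot be compared direction by direction. We handle it by passing every developer's equilibrium condition through one nonlinear function before summing. The function is chosen so that both sums are controlled by the spectrum of the equilibrium alone.

**Contributions.**

1. **Exact efficiency.** We replace one half by $\eta$ and show that $\eta$ is best possible at every scale (Theorem 1). The matching examples satisfy every hypothesis of the threshold theorem of Anonymous (2027) except orthogonality.
2. **Unrestricted qualities.** We give a guarantee that does not depend on the qualities. At $\alpha=1$ it is within $0.005$ of the best possible (Theorem 2).
3. **Prompt suites and learning.** We improve on one half at every scale for bundled entries and coarse correlated equilibria, through a sharp bound on the loss per unit of coverage (Theorem 3).

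| Setting at $\alpha=1$ | Earlier guarantee | Guarantee here | Upper bound here |
|---|---|---|---|
| One record, equal qualities | $1/2$ | $0.6942\ldots$ | $0.6942\ldots$ |
| One record, any qualities | $1/2$ | $0.690$ | $0.6942\ldots$ |
| One record per prompt, any qualities | $1/2$ | $0.610$ | $0.684$ |

Table 1: **Worst equilibrium as a fraction of the optimum.** Feature norms and weights are at most one. The first row is exact, and the other two leave the gaps shown.

## 2 The Game: Coverage Above a Background

We use the model of Anonymous (2027). A record has a feature $\phi\in\mathbb R^d$ and a weight $w\ge0$. A fixed background $H$ of records defines $L_H=\mathbf I+\alpha\sum_{j\in H}w_j\phi_j\phi_j^\top$. Each of $N$ developers picks an entry $a_i$ from a finite menu $\mathcal A_i$, and the entry has quality $b_i(a_i)\ge0$.

Until Section 4 an entry is a single record $(w,\phi)$. We represent it by the whitened vector $v_i(a_i)=\sqrt{\alpha w}\,L_H^{-1/2}\phi$. If $w\le1$ and $\|\phi\|\le1$, then $\|v_i(a_i)\|^2\le\alpha$ for every background.

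At a profile $a$, write $v_i=v_i(a_i)$, $L=\mathbf I+\sum_iv_iv_i^\top$ and $L_{-i}=L-v_iv_i^\top$. Coverage above the background and the leave-one-out score are

$$G_H(a)=\log\det L,\qquad s_i(a)=\log\frac{\det L}{\det L_{-i}}=\log\big(1+v_i^\top L_{-i}^{-1}v_i\big).\tag{1}$$

For a fixed $\omega>0$, the payoffs and the population objective are

$$u_i(a)=b_i(a_i)+\omega s_i(a),\qquad \Pi(a)=\sum_ib_i(a_i)+\omega G_H(a),\qquad \Pi^\star=\max_a\Pi(a).$$

A unilateral move changes $u_i$ and $\Pi$ by the same amount. Pure Nash profiles therefore exist, and every maximal strict-improvement path ends at one. Each score is at most the increment its entry adds when the entries are inserted one at a time, so

$$\sum_is_i(a)\le G_H(a).\tag{2}$$

For a scale $\kappa>0$, let $x>0$ solve $x(1+x)=\kappa$, and set

$$\ell=\log(1+\kappa),\qquad \rho=\frac{\log(1+\kappa)}{\log(1+x)},\qquad \eta(\kappa)=\frac1\rho.\tag{3}$$

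Since $1+x<1+\kappa<(1+x)^2$, we have $1<\rho<2$. Thus $\eta(\kappa)>1/2$ at every scale. It tends to $1$ as $\kappa\to0$ and to $1/2$ as $\kappa\to\infty$.

## 3 Stable Populations under Overlap

### 3.1 The Exact Constant

**Theorem 1** (Exact equilibrium efficiency)**.**

*(i) Let $\underline b_i$ be the lowest quality on developer $i$'s menu, and suppose every entry satisfies*

$$e^{(b_i(a_i)-\underline b_i)/\omega}\big(1+\|v_i(a_i)\|^2\big)\le1+\kappa.\tag{4}$$

*Then every pure Nash profile $a$ has $\Pi(a)\ge\eta(\kappa)\,\Pi^\star$. For every $\kappa>0$, some two-developer game attains equality.*

*(ii) For all $\alpha,\varepsilon>0$ there is a game with a shared menu, unit features, unit weights, an empty background and zero qualities that has a strict Nash profile $a$ with $\Pi(a)<(\eta(\alpha)+\varepsilon)\Pi^\star$. The qualities can instead be strictly ordered with arbitrarily small range, and such that $a$ allocates the $N$ highest-quality entries without repetition (proof in Section B.1).*

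With equal qualities, and with weights and feature norms at most one, condition (4) holds at $\kappa=\alpha$. Every finite game satisfies it at some scale. Part (ii) shows what becomes of the threshold theorem when features overlap. The allocation that theorem recommends can remain stable, far below the threshold, while retaining little more than an $\eta(\alpha)$ fraction of the optimum.

The lower bound rests on one matrix inequality. Define

$$\beta=1+x-\frac{1+2x}{\rho},\qquad M=\frac{1-\beta}{\beta},\qquad g(q)=(\rho-1)\log(1+q)+M\log\Big(1+\frac{q}{M(1+q)}\Big).\tag{5}$$

Lemma 1 shows that $0<\beta<1$, so $g$ is increasing on $[0,\infty)$.

**Proposition 1** (Nonlinear exchange inequality)**.** *Let $v_1,\dots,v_N$ and $o_1,\dots,o_N$ be vectors with $\|o_i\|^2\le\kappa$. Form $L$ and $L_{-i}$ from the $v_i$, and put $q_i=o_i^\top L^{-1}o_i$ and $r_i=v_i^\top L_{-i}^{-1}v_i$. Then*

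$$\log\det\Big(\mathbf I+\sum_io_io_i^\top\Big)\le\rho\log\det L+\sum_i\big[g(q_i)-g(r_i)\big]\tag{6}$$

*(proof in Section A.3).*

Take the $v_i$ from an equilibrium and the $o_i$ from an optimum. With zero qualities, stability gives $q_i\le r_i$, so the last sum is nonpositive and Theorem 1(i) follows. Qualities are absorbed by giving each developer one private coordinate.

The same constant describes local search for determinants.

**Corollary 1** (Swap-optimal principal minors)**.** *Let $K\succeq\mathbf I$ be a symmetric matrix with diagonal entries at most $1+\kappa$, and fix a matroid on its index set. If no single exchange from a basis $S$ to another basis increases the principal minor $\det K_S$, then $\log\det K_S\ge\eta(\kappa)\log\det K_{S'}$ for every basis $S'$.*

*Proof.* Write $K-\mathbf I$ as a Gram matrix. Its vectors have squared norm at most $\kappa$. For any two bases there is a bijection $\pi:S\to S'$ such that every $(S\setminus\{i\})\cup\{\pi(i)\}$ is a basis (Brualdi, 1969). Give developer $i\in S$ the menu $\{i,\pi(i)\}$ with zero qualities. Then $S$ is a pure Nash profile, and Theorem 1(i) applies. □

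### 3.2 Qualities of Any Size

The scale in (4) grows with the range of the qualities. We can avoid this dependence because $g$ distorts scores only mildly. Put $\gamma(s)=g(e^s-1)$, so that

$$\gamma'(s)=\rho-1+\frac{Me^{-s}}{M+1-e^{-s}},\qquad\text{and define}\qquad \delta=\frac1\ell\int_0^\ell\big(1-\gamma'(s)\big)_+\,ds.\tag{7}$$

**Theorem 2** (Quality-independent guarantee)**.** *Suppose $\|v_i(a_i)\|^2\le\kappa$ for every entry. For any nonnegative qualities, every pure Nash profile has $\Pi(a)\ge\Pi^\star/(\rho+\delta)$, and $\rho+\delta<2$. At $\kappa=1$ this gives $\Pi(a)\ge0.690\,\Pi^\star$ (proof in Section B.2).*

Trading score for quality costs nothing in the analysis wherever $\gamma'$ lies between $1$ and $\rho$. The slope never exceeds $\rho$, and $\delta$ is its average shortfall below $1$. At $\kappa=1$ that shortfall is about $0.008$.

## 4 Prompt Suites: Bundled Entries and Learning Developers

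An entry may also contain records for each prompt $\xi$ of a finite suite with weights $\lambda_\xi\ge0$. Let $X_{i,\xi}(a_i)$ be the sum of $vv^\top$ over the entry's records at $\xi$, whitened by that prompt's background. Coverage is

$$G_H(a)=\sum_\xi\lambda_\xi\log\det\Big(\mathbf I+\sum_iX_{i,\xi}(a_i)\Big).$$

Scores are again leave-one-out differences, and (2) still holds. A *coarse correlated equilibrium* is a distribution over profiles under which no developer gains in expectation by switching to a fixed entry. This includes pure and mixed Nash equilibria, and the limit points of the empirical play of no-regret learners.

**Theorem 3** (Sharp loss per unit of coverage)**.** *Suppose $X_{i,\xi}(a_i)\preceq\kappa\mathbf I$ for every entry and prompt, and let*

$$\zeta=1-\frac{\kappa}{(1+\kappa)^2\log(1+\kappa)}\in(0,1).$$

*For any nonnegative qualities, every coarse correlated equilibrium satisfies*

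$$\Pi^\star-\mathbb E\,\Pi(a)\le\zeta\,\omega\,\mathbb E\,G_H(a).\tag{8}$$

*Hence $\mathbb E\,\Pi(a)\ge\Pi^\star/(1+\zeta)$, which is at least $0.610\,\Pi^\star$ at $\kappa=1$. The constant in (8) cannot be lowered, even for pure equilibria with one record per entry (proof in Section C).*

The sharpness claim concerns (8). We do not claim that the resulting ratio $1/(1+\zeta)$ is tight.

Bundles do lose more than single records. Take $\kappa=1$, zero qualities, five developers and five prompts of weight one. Assign roles cyclically, so that each prompt has two *holders* and three *challengers*, and each developer is a holder twice. Each developer has two bundles.

- In the first bundles, the holders of a prompt submit $e_1$ and $e_2$, and its challengers submit zero-weight records.
- In the second bundles, the holders submit zero-weight records, and the challengers submit $\big(\sqrt{5/6}\cos\frac{2\pi k}3,\ \sqrt{5/6}\sin\frac{2\pi k}3,\ \sqrt{1/6}\big)$ for $k=1,2,3$.

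When all use their first bundle, each scores $\log4$, and a deviation scores $3\log(19/12)<\log 4$. This equilibrium has coverage $\log 4$ per prompt. When all use their second bundle, each prompt has scatter $\operatorname{diag}(5/4,5/4,1/2)$ and coverage $\log(243/32)$. The ratio is below $0.684$, and so below $\eta(1)$.

## 5 Related Work

Two lines of work are closest. The first studies games with submodular welfare. Vetta (2002) proves the factor one half and a refinement by curvature. The refinement gives no uniform gain here, since many copies of one feature drive the curvature to one at any fixed $\alpha$. Choi & Lee (2014) use conditional mutual information as the payoff in a potential game for sensor planning. Paccagnan & Marden (2018, Corollary 1) compute the exact efficiency of marginal-contribution payments when welfare is a sum over resources of a concave function of their occupancy. That covers orthogonal unit features at unit weights, where their formula evaluates to $\log2/\log(8/3)\approx0.707$ at $\alpha=1$. Theorem 1(ii) shows that this value fails for overlapping features. Summing deviation inequalities, and extending the result to coarse correlated equilibria, is the smoothness method of Roughgarden (2015).

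The second line studies exchange algorithms for determinants. Madan et al. (2019) and Lau & Zhou (2020) bound the ratio of $d$th roots of determinants when the budget exceeds the dimension. Li & Xie (2020) and Li et al. (2022) bound the additive gap in log determinant under a cardinality constraint, by terms that grow with the budget. Corollary 1 is multiplicative, does not depend on the budget or the dimension, and holds for every matroid. At $\kappa=1$ its constant exceeds the $1-1/e$ of non-oblivious local search for general monotone submodular functions (Filmus & Ward, 2014), although we make no claim about the length of improvement paths. Our absorption of qualities into the kernel is the quality–diversity factorization of determinantal point processes (Kulesza & Taskar, 2012).

## 6 Conclusion

The log-determinant score has better equilibria than submodularity alone predicts. For single records the worst case is exactly $\eta$, and it already occurs when two developers each block the other's better entry. Two constants remain undetermined: the exact ratio at a fixed scale with unrestricted qualities, and the exact ratio for prompt suites.

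## REFERENCES

Anonymous. MOSAIC: Dynamic benchmarking as mechanism design. Submission to ICLR, 2027.

Richard A. Brualdi. Comments on bases in dependence structures. *Bulletin of the Australian Mathematical Society*, 1(2):161–167, 1969.

Han-Lim Choi and Su-Jin Lee. A potential game approach for information-maximizing cooperative planning of sensor networks. arXiv:1403.0811, 2014.

Yuval Filmus and Justin Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM Journal on Computing*, 43(2):514–542, 2014.

Alex Kulesza and Ben Taskar. Determinantal point processes for machine learning. *Foundations and Trends in Machine Learning*, 5(2–3):123–286, 2012.

Lap Chi Lau and Hong Zhou. A local search framework for experimental design. arXiv:2010.15805, 2020.

Yongchun Li and Weijun Xie. Best principal submatrix selection for the maximum entropy sampling problem: Scalable algorithms and performance guarantees. arXiv:2001.08537, 2020.

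Yongchun Li, Marcia Fampa, Jon Lee, Feng Qiu, Weijun Xie, and Rui Yao. D-optimal data fusion: Exact and approximation algorithms. arXiv:2208.03589, 2022.

Vivek Madan, Mohit Singh, Uthaipon Tantipongpipat, and Weijun Xie. Combinatorial algorithms for optimal design. In *Conference on Learning Theory*, 2019.

Dario Paccagnan and Jason R. Marden. Utility design for distributed resource allocation – Part II: Applications to submodular, covering, and supermodular problems. arXiv:1807.01343, 2018.

Tim Roughgarden. Intrinsic robustness of the price of anarchy. *Journal of the ACM*, 62(5):1–42, 2015.

Adrian Vetta. Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions. In *FOCS*, pp. 416–425, 2002.

# Appendices

In all proofs we divide the qualities by $\omega$ and take $\omega=1$. We use the concavity of $\log\det$, Hadamard's inequality, and the fact that $YY^\top$ and $Y^\top Y$ have the same nonzero eigenvalues. For a symmetric matrix $Z$ and a function $f$ that is convex on an interval containing its spectrum, Jensen's inequality in an eigenbasis gives

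$$\sum_if(Z_{ii})\le\operatorname{tr}f(Z).\tag{9}$$

The inequality reverses for concave $f$.

## A Proof of the Exchange Inequality

### A.1 The Constants

Keep $x,\rho,\beta,M$ from (3) and (5). Define $p,c,m,\nu,n$ by

$$p=1+x,\qquad c=\frac{1+2x}\rho=p-\beta,\qquad 1+mx=\frac{pc}{1+\kappa},\qquad \nu=m\kappa,\qquad n=m+\nu.$$

Note that $\kappa=xp$ and $1+\kappa=p^2-x$. Since $nx=(1+\kappa)mx$, we have

$$1+nx=pc-\kappa=p(c-x)=p(1-\beta).\tag{10}$$

**Lemma 1** (Ranges of the constants)**.** *For every $\kappa>0$: (a) $0<\beta<1$; (b) $0<m<n<1$; (c) $1/M<\rho-1$; (d) $1+\nu<\rho$.*

*Proof.* The function $t\mapsto\frac{2+t}t\log(1+t)$ increases on $(0,\infty)$, because it equals $2\operatorname{artanh}(z)/z$ at $z=t/(2+t)$. Compare its values at $x$ and at $t=x/(1+\kappa)<x$, where $1+t=p^2/(1+\kappa)$. This gives

$$2-\rho=\frac{\log(1+t)}{\log(1+x)}\le\frac t{2+t}\cdot\frac{2+x}x=\frac{2+x}{2+3x+2x^2}.$$

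Hence $\epsilon:=\rho\beta=1-p(2-\rho)$ satisfies

$$\epsilon\ge\frac{x^2}{2+3x+2x^2}>0.\tag{11}$$

(a) Positivity follows from (11). Since $\rho<2$, we have $c>x$, and so $\beta<1$.

(b) The inequality $m>0$ is equivalent to $\rho<k(x)$, where

$$k(t)=\frac{(1+t)(1+2t)}{1+t+t^2}=2-\frac{1-t}{1+t+t^2}.$$

If $x\ge1$, then $k(x)\ge2>\rho$. If $x<1$, Cauchy's mean value theorem for $\log(1+t+t^2)$ and $\log(1+t)$ gives $\rho=k(t)$ at some $t\in(0,x)$, and $k$ is strictly increasing on $[0,1]$. So $m>0$, and hence $n>m$. By (10), $1+nx<1+x$, so $n<1$.

(c) We have $1+1/M=1/(1-\beta)$ and $\rho(1-\beta)=\rho(c-x)=1+(2-\rho)x>1$.

(d) Since $1+\nu=p^2c/(1+\kappa)-x$, the claim is equivalent to $\rho(\rho+x)(1+\kappa)>p^2(1+2x)$. Multiply by $p^2$, and substitute $p\rho=1+2x+\epsilon$ and $p(\rho+x)=p^2+x+\epsilon$. The left side minus the right side becomes

$$(1+2x+\epsilon)(p^2+x+\epsilon)(p^2-x)-(1+2x)p^4>\epsilon(2+5x+x^2)(1+x+x^2)-x^2(1+2x),$$

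where we dropped the positive term in $\epsilon^2$. The last expression is positive by (11) and the identity

$$(2+5x+x^2)(1+x+x^2)=(1+2x)(2+3x+2x^2)+2x^3+x^4.\qquad\square$$

### A.2 A Scalar Inequality

On $[0,\infty)$ define

$$h(q)=\frac q{1+mq},\qquad \Gamma(t)=\log(1+\nu t)+\frac1\beta\log\Big(1+\frac{\beta t}{1+\nu t}\Big).$$

Both functions are increasing and concave, and both vanish at zero.

**Lemma 2** (Scalar domination)**.** *For all $q\ge0$, $\Gamma(h(q))\le g(q)$.*

*Proof.* Let $D=\Gamma\circ h-g$. Using $1+\nu h(q)=(1+nq)/(1+mq)$ and $1/\beta=M+1=M/(1-\beta)$, we obtain

$$\begin{aligned}D(q)={}&-\log(1+mq)-M\log(1+nq)+(M+1)\log\big(1+(n+\beta)q\big)\\&+(M+1-\rho)\log(1+q)-M\log\Big(1+\frac q{1-\beta}\Big).\end{aligned}\tag{12}$$

*Step 1 (the two ends).* We have $D(0)=0$, and $D'(0)=\nu+1-\rho<0$ by Lemma 1(d). The five coefficients in (12) sum to $1-\rho<0$, so $D'(q)<0$ for large $q$.

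*Step 2 (a double zero at $x$).* By (10), the five arguments of the logarithms at $q=x$ are, in order,

$$\frac{pc}{1+\kappa},\qquad p(1-\beta),\qquad c,\qquad p,\qquad \frac c{1-\beta}.$$

The terms in $\log c$ and $\log(1-\beta)$ cancel, leaving $D(x)=\log(1+\kappa)-\rho\log p=0$. Next, the identity $q\frac{d}{dq}\log(1+\theta q)=1-\frac1{1+\theta q}$ gives

$$xD'(x)=1-\rho+\frac\rho p+\frac1c\Big(\frac{1+\kappa}p+\beta-2\Big).$$

The expression in parentheses equals $x(1+2x)/p-c$. Since $c=(1+2x)/\rho$, it follows that $xD'(x)=-\rho+\rho/p+\rho x/p=0$.

*Step 3 (counting critical points).* Let $P$ be $D'$ multiplied by the five linear arguments in (12). It is a polynomial of degree at most four, and it has the sign of $D'$ on $[0,\infty)$.

Consider $D'$ as a rational function on the whole real line. The numbers $n+\beta$, $1$ and $1/(1-\beta)$ all exceed $n$, so the last three terms have no pole in $[-1/m,-1/n]$. The first two terms make $D'$ tend to $-\infty$ at the left end of that interval and to $+\infty$ at the right end. Thus $P$ has a negative root, and at most three positive roots counted with multiplicity. By Step 1 their number is even, so it is at most two.

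One positive root is $x$. Rolle's theorem gives another, $x_0\in(0,x)$. Both are therefore simple, and there are no others. So $D$ decreases on $[0,x_0]$, increases on $[x_0,x]$ and decreases on $[x,\infty)$. Since $D(0)=D(x)=0$, we conclude that $D\le0$. □

### A.3 From Scalars to Matrices

*Proof of Proposition 1.* Let $O$ and $U$ be the matrices with columns $o_i$ and $v_i$. Put

$$B=OO^\top,\qquad W=L^{-1},\qquad E=M\log\det\Big(\mathbf I+\frac{\mathbf I-W}M\Big).$$

*Step 1 (separating the two populations).* Let $F=(L+\nu\mathbf I)^{-1}$, $T=F^{1/2}BF^{1/2}$ and $\widetilde T=T(\mathbf I+\nu T)^{-1}\succeq0$. Then

$$\det(\mathbf I+B)=\det(\mathbf I+F^{-1}T)=\det(\mathbf I+\nu T+LT)=\det L\cdot\det(W+\widetilde T)\cdot\det(\mathbf I+\nu T).$$

Because $(1-\beta)/M=\beta$, we have a convex combination of positive definite matrices,

$$\mathbf I+\beta\widetilde T=\beta\,(W+\widetilde T)+(1-\beta)\Big(\mathbf I+\frac{\mathbf I-W}M\Big).$$

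Concavity of $\log\det$ gives $\log\det(W+\widetilde T)\le\beta^{-1}\log\det(\mathbf I+\beta\widetilde T)-E$. Therefore

$$\log\det(\mathbf I+B)\le\log\det L-E+\operatorname{tr}\Gamma(T).\tag{13}$$

*Step 2 (the alternatives).* Let $W$ have eigenvalues $z_j$ and orthonormal eigenvectors $f_j$. The corresponding eigenvalues of $F$ are $z_j/(1+\nu z_j)=h(\kappa z_j)/\kappa$. For fixed $i$, the weights $\pi_j=(o_i^\top f_j)^2/\kappa$ sum to at most one. Since $h$ is concave and $h(0)=0$,

$$o_i^\top Fo_i=\sum_j\pi_jh(\kappa z_j)\le h\Big(\sum_j\pi_j\kappa z_j\Big)=h(q_i).$$

The matrices $T$ and $O^\top FO$ have the same nonzero eigenvalues. By (9) for the concave function $\Gamma$, the monotonicity of $\Gamma$, and Lemma 2,

$$\operatorname{tr}\Gamma(T)=\operatorname{tr}\Gamma(O^\top FO)\le\sum_i\Gamma(o_i^\top Fo_i)\le\sum_ig(q_i).\tag{14}$$

*Step 3 (the incumbents).* For $z\in(0,1]$ let

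$$\sigma(z)=g(1/z-1)=-(\rho-1)\log z+M\log\Big(1+\frac{1-z}M\Big).$$

Then $\sigma(1)=0$. The function is convex, since by Lemma 1(c)

$$\sigma''(z)=\frac{\rho-1}{z^2}-\frac M{(M+1-z)^2}\ge\rho-1-\frac1M>0.$$

Let $Z=(\mathbf I+U^\top U)^{-1}$. Cramer's rule gives $Z_{ii}=\det L_{-i}/\det L=1/(1+r_i)$. Apart from eigenvalues equal to one, $Z$ and $W$ have the same spectrum with multiplicity. By (9),

$$\sum_ig(r_i)=\sum_i\sigma(Z_{ii})\le\operatorname{tr}\sigma(Z)=\operatorname{tr}\sigma(W)=(\rho-1)\log\det L+E.\tag{15}$$

Adding (13), (14) and (15) cancels $E$ and $\operatorname{tr}\Gamma(T)$, and yields (6). □

## B Equilibrium Proofs for Single Records

### B.1 Exact Efficiency

*Proof of Theorem 1(i).* Suppose first that all qualities are zero. Let $v_i$ be the vectors of a pure Nash profile and $o_i$ those of an optimal profile. Since $L\succeq L_{-i}$, the Nash condition and (1) give

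$$q_i\le o_i^\top L_{-i}^{-1}o_i\le r_i.$$

As $g$ is increasing, Proposition 1 gives $\Pi^\star\le\rho\,\Pi(a)$.

For general qualities, subtract $\underline b_i$ from every quality on menu $i$. This preserves the equilibria and lowers $\Pi$ by a nonnegative constant. Since $\eta(\kappa)\le1$, it suffices to prove the bound after the subtraction. Add $N$ new orthonormal coordinates $f_1,\dots,f_N$, and replace each entry $(v,b)$ of developer $i$ by the zero-quality entry

$$\hat v=e^{b/2}v+\sqrt{e^b-1}\,f_i.$$

Then $1+\|\hat v\|^2=e^b(1+\|v\|^2)\le1+\kappa$. For entries of distinct developers, the matrices of old and new vectors satisfy

$$\mathbf I+\hat U^\top\hat U=\Lambda(\mathbf I+U^\top U)\Lambda,\qquad \Lambda=\operatorname{diag}(e^{b_i/2}).$$

So the new coverage of any such set is its old coverage plus its total quality. The two games have the same payoffs and the same objective, and the zero-quality case applies.

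For equality, use zero qualities and the menus $\{\sqrt x\,e_1,\sqrt\kappa\,e_2\}$ and $\{\sqrt x\,e_2,\sqrt\kappa\,e_1\}$. The first entries form a Nash profile because $\kappa/(1+x)=x$. Its coverage is $2\log(1+x)$, and the optimum is $2\log(1+\kappa)$. □

*Proof of Theorem 1(ii).* Take $\kappa=\alpha$ and fix $y\in(x,\alpha)$, so that $\alpha/(1+y)<y$. Let $N$ be a large power of two, and let $e_0,\dots,e_N$ be orthonormal. The shared menu contains the unit features

$$\phi_i=\sqrt{y/\alpha}\;e_i+\sqrt{1-y/\alpha}\;e_0,\qquad i=1,\dots,N.$$

It also contains $\psi_1,\dots,\psi_{N-1}$, the normalized nonconstant rows of a Sylvester–Hadamard matrix in the coordinates $e_1,\dots,e_N$. These are orthonormal, and each has entries $\pm N^{-1/2}$ that sum to zero.

Let developer $i$ choose $\phi_i$. Any $k$ of the vectors $\sqrt\alpha\,\phi_i$ have Gram matrix $y\mathbf I+(\alpha-y)\mathbf 1\mathbf 1^\top$, and so have coverage

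$$V_k=(k-1)\log(1+y)+\log\big(1+y+k(\alpha-y)\big).$$

Each developer therefore scores $V_N-V_{N-1}>\log(1+y)$. A move to another $\phi_j$ duplicates an entry and scores at most $\log(1+\alpha/(1+\alpha))<\log(1+y)$.

Now consider a move by developer $i$ to some $\psi_j$. Let $\mathcal Z_i$ be the space of vectors supported on $\{1,\dots,N\}\setminus\{i\}$ whose coordinates sum to zero. The matrix $L_{-i}$ acts on $\mathcal Z_i$ as multiplication by $1+y$. The component of $\psi_j$ orthogonal to $\mathcal Z_i$ has squared norm $\frac1N+\frac1{N(N-1)}=\frac1{N-1}$. Since $L_{-i}\succeq\mathbf I$,

$$\alpha\,\psi_j^\top L_{-i}^{-1}\psi_j\le\frac\alpha{1+y}+\frac\alpha{N-1}<y$$

for large $N$. The profile is thus a strict Nash profile.

The optimum is at least $(N-1)\log(1+\alpha)$, the coverage of the $\psi_j$. The ratio of $V_N$ to this value tends to $\log(1+y)/\log(1+\alpha)$. Taking $y$ close to $x$ and then $N$ large makes it smaller than $\eta(\alpha)+\varepsilon$.

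The equilibrium conditions and the bound on the ratio are finitely many strict inequalities. They persist when we add sufficiently small, strictly ordered qualities that rank all the $\phi_i$ first. □

### B.2 Unrestricted Qualities

*Proof of Theorem 2.* By (7), $\gamma'$ decreases from $\gamma'(0)=\rho$ and stays above $\rho-1$. Hence $(1-\gamma')_+$ is nondecreasing and smaller than $2-\rho$. This proves $\rho+\delta<2$. It also shows that $\int_0^s(1-\gamma')_+\le\delta s$ for $0\le s\le\ell$.

Let $(v_i,b_i)$ be the equilibrium entries, with scores $s_i=\log(1+r_i)\le\ell$. Let $(o_i,b_i^\star)$ be the optimal entries, and put $t_i=\log(1+q_i)$. The Nash condition implies $b_i^\star+t_i\le b_i+s_i$. We claim that

$$b_i^\star+\gamma(t_i)-\gamma(s_i)\le\rho b_i+\delta s_i.\tag{16}$$

If $t_i\ge s_i$, then $\gamma(t_i)-\gamma(s_i)\le\rho(t_i-s_i)\le\rho(b_i-b_i^\star)$, and (16) follows from $\rho\ge1$ and $b_i^\star\ge0$. If $t_i<s_i$, the left side of (16) is at most $b_i+\int_{t_i}^{s_i}(1-\gamma')\le b_i+\delta s_i$. This proves the claim. Proposition 1, (16) and (2) now give

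$$\Pi^\star\le\rho\log\det L+\sum_i\big[b_i^\star+\gamma(t_i)-\gamma(s_i)\big]\le\rho\,\Pi(a)+\delta\sum_is_i\le(\rho+\delta)\,\Pi(a).$$

It remains to evaluate the constant at $\kappa=1$. There $\rho\approx1.440420$ and $M\approx14.2295$. The slope $\gamma'(s)$ equals one where $e^{-s}=z_1$, with

$$z_1=\frac{(2-\rho)(M+1)}{M+2-\rho}\approx0.576244.$$

Integrating from $-\log z_1$ to $\log 2$ gives

$$\delta\log2=(2-\rho)\log(2z_1)-M\log\frac{M+1/2}{M+1-z_1}\approx0.07942-0.07385<0.0057.$$

So $\rho+\delta<1.449<1/0.690$. □

## C Proof of the Prompt-Suite Result

A nonlinear function of a score cannot be averaged over prompts or random profiles. We therefore need an inequality that is linear in the scores.

### C.1 A Linear Exchange Inequality

**Lemma 3** (Coverage hidden by a reference)**.** *Let $L\succeq\mathbf I$, and let $B=\sum_jo_jo_j^\top$ for finitely many vectors with $\|o_j\|^2\le\kappa$. Then*

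$$\log\det(\mathbf I+B)-\sum_j\log\big(1+o_j^\top L^{-1}o_j\big)\le\log\det L-\frac{\operatorname{tr}(\mathbf I-L^{-1})}{1+\kappa}.$$

*Proof.* Put $Q=\mathbf I-L^{-1}$ and $W_t=\mathbf I-tQ$ for $t\in[0,1]$, so that $0\prec W_t\preceq\mathbf I$. Keeping the number of vectors fixed, define

$$\Phi(O,t)=\log\det(\mathbf I+OO^\top)-\sum_j\log(1+o_j^\top W_to_j),\qquad \Psi(t)=\max_{O:\ \|o_j\|^2\le\kappa}\Phi(O,t).$$

Hadamard's inequality for $\mathbf I+O^\top O$ gives $\Psi(0)\le0$. The function $\Phi$ is continuously differentiable on a compact domain, so $\Psi$ is Lipschitz.

Fix $t\in(0,1)$ at which $\Psi$ is differentiable. Let $O$ be a maximizer at $t$, and now write $B=OO^\top$ for this maximizer. The function $\Psi-\Phi(O,\cdot)$ has a minimum at $t$, so

$$\Psi'(t)=\operatorname{tr}(QC),\qquad C=\sum_j\frac{o_jo_j^\top}{1+o_j^\top W_to_j}\succeq\frac B{1+\kappa}.$$

Each $o_j$ maximizes $\Phi$ over a ball when the other vectors are fixed. Hence there are $\mu_j\ge0$ with

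$$(\mathbf I+B)^{-1}o_j-\frac{W_to_j}{1+o_j^\top W_to_j}=\mu_jo_j.$$

Multiplying on the right by $o_j^\top$ and summing gives

$$W_tC=\mathbf I-(\mathbf I+B)^{-1}-\sum_j\mu_jo_jo_j^\top.$$

The right side is symmetric, so $W_t$ and $C$ commute. Since $B\preceq(1+\kappa)C$ and inversion reverses the order,

$$W_tC\preceq\mathbf I-\big(\mathbf I+(1+\kappa)C\big)^{-1}.$$

On a common eigenvector, with eigenvalue $z$ for $W_t$ and $y$ for $C$, this reads $zy\le\frac{(1+\kappa)y}{1+(1+\kappa)y}$. For $y>0$ it rearranges to $y\le\frac1z-\frac1{1+\kappa}$. The same bound holds for $y=0$, because $z\le1$. Thus $C\preceq W_t^{-1}-\mathbf I/(1+\kappa)$. Since $Q\succeq0$,

$$\Psi(1)\le\int_0^1\operatorname{tr}\big(Q(\mathbf I-tQ)^{-1}\big)\,dt-\frac{\operatorname{tr}Q}{1+\kappa}=\log\det L-\frac{\operatorname{tr}Q}{1+\kappa}.\qquad\square$$

### C.2 The Guarantee and Its Sharpness

*Proof of Theorem 3.* The inequality $\ell>\kappa/(1+\kappa)$ shows that $\zeta\in(0,1)$.

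*Step 1 (one prompt).* Fix any profile $a$, an optimal profile $a^\star$ and a prompt. Let $X_i$ and $X_i^\star$ be developer $i$'s matrices at that prompt in the two profiles, and put $L=\mathbf I+\sum_iX_i$. Write $s_i$ for its score at this prompt, and $s_i'$ for that score after it alone switches to $a_i^\star$.

Choose an orthogonal matrix $R_i$ that diagonalizes $(X_i^\star)^{1/2}L^{-1}(X_i^\star)^{1/2}$. The columns $o_{ij}$ of $(X_i^\star)^{1/2}R_i$ have squared norm at most $\kappa$, and their outer products sum to $X_i^\star$. Since $L\succeq L-X_i$,

$$\sum_j\log\big(1+o_{ij}^\top L^{-1}o_{ij}\big)=\log\det\big(\mathbf I+L^{-1}X_i^\star\big)\le s_i'.$$

Next put $T_i=X_i^{1/2}L^{-1}X_i^{1/2}$. Then $s_i=-\log\det(\mathbf I-T_i)$, and $0\preceq T_i\preceq X_i(\mathbf I+X_i)^{-1}\preceq\frac\kappa{1+\kappa}\mathbf I$. On $[0,\frac\kappa{1+\kappa}]$, convexity gives $-\log(1-\tau)\le\ell(1+\kappa)\tau/\kappa$. Also $\sum_i\operatorname{tr}T_i=\operatorname{tr}(\mathbf I-L^{-1})$. Therefore

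$$\frac{\operatorname{tr}(\mathbf I-L^{-1})}{1+\kappa}\ge(1-\zeta)\sum_is_i.$$

Lemma 3, applied to all the $o_{ij}$, now yields

$$\log\det\Big(\mathbf I+\sum_iX_i^\star\Big)\le\log\det L+\sum_i(s_i'-s_i)+\zeta\sum_is_i.$$

*Step 2 (averaging).* Sum over prompts with weights $\lambda_\xi$, add the qualities, and apply (2). For every profile $a$,

$$\Pi^\star\le\Pi(a)+\sum_i\big[u_i(a_i^\star,a_{-i})-u_i(a)\big]+\zeta\,G_H(a).$$

In a coarse correlated equilibrium each bracket has nonpositive expectation, which proves (8). The ratio follows from $G_H\le\Pi$. At $\kappa=1$ we have $1+\zeta=2-1/(4\log2)<1.63933<1/0.610$.

*Step 3 (sharpness).* Let $N>2+\kappa$, let $f=N^{-1/2}\mathbf 1\in\mathbb R^N$, and put

$$y=\kappa(2+\kappa),\qquad y_N=\kappa-\frac{y-\kappa}{N-1},\qquad B=y\,ff^\top+y_N(\mathbf I-ff^\top),\qquad o_i=B^{1/2}e_i.$$

Then $\|o_i\|^2=\kappa$ and $(o_i^\top f)^2=y/N$. Consequently

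$$q:=o_i^\top(\mathbf I+\kappa ff^\top)^{-1}o_i=\kappa-\frac{\kappa y}{(1+\kappa)N}.$$

Write entries as pairs of a vector and a quality. Developer $0$ chooses between $(\sqrt\kappa f,0)$ and $(0,\ell)$. Each developer $i=1,\dots,N$ chooses between $(0,\log(1+q))$ and $(o_i,0)$.

When all take their first entry, every developer is indifferent. This profile is therefore a pure Nash profile, and it has $G_H=\ell$. When all take their second entry, $\Pi$ is larger by

$$\log(1+y)+(N-1)\log(1+y_N)-N\log(1+q).$$

Since $1+y=(1+\kappa)^2$, this difference tends, as $N\to\infty$, to

$$\ell-\frac{y-\kappa}{1+\kappa}+\frac{\kappa y}{(1+\kappa)^2}=\ell-\frac\kappa{(1+\kappa)^2}=\zeta\ell.$$

So (8) fails for every constant smaller than $\zeta$. □
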